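# Calibration of Neural Networks by Gradient Descent on Deep $g$-Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence of a classifier is useful only if it is calibrated. One remedy for miscalibration is to append layers that start as the identity and to train them on the negative log-likelihood (NLL). The known distribution-free justifications assume that training finds a global minimum, or a network that no post-processing can improve. Gradient descent promises neither. We prove that, for deep residual $g$-layers with weight decay, *the norm of the gradient bounds the multi-class calibration error*, on every distribution. Hence every stationary point that descent can reach is approximately calibrated. Gradient flow spends only a bounded total time at miscalibrated networks, even when the base network is trained at the same time. For a fixed number of classes, the depth, width, flow time and sample size needed for smooth calibration error $\varepsilon$ are polynomial in $1/\varepsilon$. For a kernel calibration error, the depth and flow time are also independent of the number of classes. The proof rests on a conservation law across layers. The result is false for a single layer and for the linearized network.

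## 1 Introduction

A classifier with output $p$ in the probability simplex is *multi-class calibrated* if $P(y\mid p)=p_y$ for every class $y$. Trained networks often fail this condition (Guo et al. 2017). Rahimi et al. (2020) proposed to repair a network $f$ by inserting *$g$-layers* before its softmax. These layers start as the identity, or *transparently*, and are trained on the NLL with weight decay. Their theorem says that $g\circ f$ is calibrated if $g$ minimizes the loss over all functions of the logits.

A trained finite network has no reason to satisfy that hypothesis. Later work weakened it to global optimality within a regularized family, or to optimality against Lipschitz post-processing (Błasiok et al. 2023b, 2024). These conditions are still assumed, not derived from training. Błasiok et al. (2023b) suggest, as a heuristic, that gradient descent on a sufficiently deep network should supply them.

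We prove a result of this kind. For residual $g$-layers of polynomial depth, the training objective $J$ satisfies

$$\text{calibration error}\ \le\ \varepsilon/2+\mathrm{poly}(1/\varepsilon)\,\|\nabla J\|$$

throughout the sublevel set of the transparent initialization. The only assumption on the data is a bound on the NLL of the base network. We need no margin, smoothness or realizability, and we do not claim that training approaches a global minimum. Calibration follows from first-order stationarity.

The result has two limits. First, our layers are residual and their hidden units have fixed parameters; the output weights of all layers are trained jointly. Second, the polynomial time bound concerns gradient flow, or the sum of the step sizes in gradient descent. Our worst-case bound on the *number* of steps is distribution-free but exponential.

## 2 Preliminaries

Let $(X,Y)$ be jointly distributed with $Y\in\{1,\dots,n\}$ and $n\ge2$. Let $Z=f(X)\in\mathbb R^n$ be the logits of the base network. We write $q$ for the softmax, $\Delta$ for the probability simplex and $e_y$ for the one-hot vector of $y$. The prediction after a map $g$ is $p=q(g(Z))$. An unmarked norm is the Euclidean, Frobenius or Hilbert norm, and $C$ denotes absolute constants. Differentiating $q$ gives

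$$\|q(h)-q(h')\|_1\le\|h-h'\|_\infty. \tag{1}$$

**Calibration error.** A *test* is a map $v:\Delta\to[-1,1]^n$ with $\|v(p)-v(p')\|_\infty\le\|p-p'\|_1$. The smooth multi-class calibration error (Kakade and Foster 2008; Gopalan, Hu and Rothblum 2024) is

$$\mathrm{CE}(g)=\sup_v E\langle v(p),e_Y-p\rangle .$$

We also use a kernel calibration error (Widmann, Lindsten and Zachariah 2019). With $(p',Y')$ an independent copy of $(p,Y)$, it is defined by

$$\mathrm{KCE}(g)^2=E\,\frac{\langle e_Y-p,\ e_{Y'}-p'\rangle}{4-\langle p,p'\rangle}=\sum_{k\ge0}4^{-k-1}\big\|E\,(e_Y-p)(p^{\otimes k})^\top\big\|^2 .$$

Each error vanishes exactly when the prediction is multi-class calibrated.

**Layers.** A *dictionary* is a linear map $\phi\mapsto u_\phi$ from a Hilbert space to smooth maps $\mathbb R^n\to\mathbb R^n$. We require that, for some $\kappa\ge1$,

$$\|u_\phi(h)\|_\infty\le\|\phi\|,\qquad \|u_\phi(h)-u_\phi(h')\|_\infty\le\kappa\|\phi\|\,\|h-h'\|_\infty. \tag{2}$$

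The $g$-layers of depth $D$ with weights $\theta=(\theta_0,\dots,\theta_{D-1})$ compute

$$h_0=z,\qquad h_{l+1}=h_l+D^{-1/2}u_{\theta_l}(h_l),\qquad g_\theta(z)=h_D .$$

They are transparent at $\theta=0$. We use two dictionaries.

*Softmax layers.* For positive integers $B$ and $m$, let $\mathcal B=\{0,\frac1m,\dots,B-\frac1m\}^n$ be a grid of $W=(Bm)^n$ biases. Put

$$u_\phi(h)=\frac1{\sqrt{nW}}\sum_{b\in\mathcal B}\phi_b\,q(\kappa h+b),\qquad \phi_b\in\mathbb R^{n\times n}.$$

This is a hidden layer of $nW$ units, which are sigmoids when $n=2$. In each output coordinate the absolute coefficients sum to at most $\|\phi\|$, so (2) holds.

*Kernel layers.* Put

$$u_\phi(h)=\sum_{k\ge0}2^{-k-1}\phi_k\,q(h)^{\otimes k},\qquad\phi_k\in\mathbb R^{n\times n^k}.$$

This infinitely wide layer has kernel $1/(4-\langle p,p'\rangle)$. It satisfies (2) with $\kappa=1$.

**Loss.** The NLL and the training objective with weight decay $\lambda>0$ are

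$$L(g)=-E\log q_Y(g(Z)),\qquad J(\theta)=L(g_\theta)+\frac\lambda2\|\theta\|^2 .$$

The distribution is arbitrary and may be the empirical distribution of a calibration set. Note that $J(0)$ is the NLL of the base network.

## 3 Calibration

Throughout, $0<\varepsilon\le1$ and $H\ge1$. Our main result is the following.

**Theorem 1.** *There are softmax layers, a weight decay $\lambda$ and a number $\Gamma$, all depending only on $(n,\varepsilon,H)$, with*

$$\kappa,\ W,\ 1/\lambda,\ \Gamma\ \le\ (nH/\varepsilon)^{Cn^2},$$

*such that the following holds. For every depth $D\ge\Gamma$, every distribution of $(Z,Y)$ and every $\theta$ with $J(\theta)\le H$,*

$$\mathrm{CE}(g_\theta)\le\frac\varepsilon2+\Gamma\,\|\nabla J(\theta)\| .$$

The error CE is a demanding one: even testing it takes exponentially many samples in $n$ (Gopalan, Hu and Rothblum 2024). For the kernel error, the number of classes disappears from the bounds.

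**Theorem 2.** *Take kernel layers with $\lambda=\varepsilon^2/(200H)$ and $D\ge C(H/\varepsilon)^6$. For every $n$, every distribution and every $\theta$ with $J(\theta)\le H$,*

$$\mathrm{KCE}(g_\theta)\le\frac\varepsilon2+C(H/\varepsilon)^3\,\|\nabla J(\theta)\| .$$

We outline the argument here and give the proofs in the appendix. If the last layer is close to the identity, the gradient of the NLL with respect to its weights measures miscalibration. At a stationary point this gradient is balanced by weight decay, so the network is calibrated if the last layer carries only a small share of the penalty. The bound $J\le H$ does not ensure this, since all of the penalty could lie in that layer.

Stationarity rules this out. The size of the backpropagated signal, as measured by the dictionary, is nearly conserved from layer to layer, because a vector field commutes with itself. Miscalibration at the output therefore forces large weights in *every* layer, which contradicts $J\le H$.

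The difficulty is that the signal at individual examples can grow exponentially, and it multiplies the error terms of the conservation law. A direct estimate needs exponential depth. We show that products of softmax units are controlled by single units, up to an exponentially small remainder. The error terms are then bounded by the conserved quantity itself, and polynomial depth suffices.

**Calibration during training.** A descending trajectory cannot have a large gradient for long.

**Corollary 3.** *In the setting of Theorem 1, let $J(0)\le H$, start at $\theta=0$, and put $T=4H\Gamma^2/\varepsilon^2$.*

1. *Under gradient flow, the set of times $t\in[0,\infty)$ with $\mathrm{CE}>\varepsilon$ has measure at most $T$. The NLL never exceeds its initial value.*
2. *The same bound on the measure holds if a differentiable base network is trained jointly by gradient flow on $J$. It does not depend on the size of that network.*
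3. *Suppose gradient descent uses steps $\eta_t$ that decrease $J$ by at least $\frac12\eta_t\|\nabla J\|^2$. Then the sum of $\eta_t$ over the iterates with $\mathrm{CE}>\varepsilon$ is at most $2T$.*

*For kernel layers the same statements hold for KCE, with $T=CH^7/\varepsilon^8$.*

*Proof.* The objective is nonincreasing and nonnegative, so $J\le H$ throughout and the total decrease is at most $H$. Whenever the error exceeds $\varepsilon$, Theorem 1 gives $\|\nabla_\theta J\|>\varepsilon/(2\Gamma)$. In part 2 we apply it to the current distribution of the logits. Under either flow, $\dot J\le-\|\nabla_\theta J\|^2$. Integrating, or summing in part 3, gives the bounds. For kernel layers, use Theorem 2. ∎

**Depth and stopping time.** A simple example shows that one layer does not suffice, and that the exceptional times cannot be removed. Let

$$\pi=\tfrac1{2n}\mathbf 1+\tfrac12e_1,\qquad \pi'=\tfrac1{2n}\mathbf 1+\tfrac12e_2,\qquad z_s=(1-s)\log\pi+s\log\pi'.$$

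For $s\in[0,1]$, let $P_s$ be the equal mixture of $(Z=z_0,\ Y\sim\pi)$ and $(Z=z_s,\ Y\sim\pi')$. The base NLL is at most $\log(2n)$.

**Proposition 4.** *Suppose a method returns $g_s$ on $P_s$, its two predictions depend continuously on $s$, and it does not increase the NLL on $P_1$. Then $\mathrm{CE}(g_s)\ge1/16$ on $P_s$ for some $s$.*

For $D=1$ the objective is strongly convex, so its unique stationary point is continuous in $s$. The conclusion of Theorem 1 therefore fails for one layer, whatever the dictionary and weight decay. The same applies to a deep network linearized at $\theta=0$. Gradient flow at a fixed time is also continuous in $s$, so no fixed stopping time works for all distributions.

**Classwise and top-$r$ calibration.** Smooth calibration yields a guarantee on exact conditional probabilities after rounding. We use the randomly shifted grid of Błasiok et al. (2023a). Put $w=\varepsilon^{1/3}$ and draw $\xi$ uniformly from $[0,1]^n$, once and for all. Replace each prediction $p$ by the probability vector $\tilde p$ with $\tilde p_i\propto\lceil p_i/w+\xi_i\rceil$.

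**Proposition 5.** *If $\mathrm{CE}(g)\le\varepsilon$, rounding increases the NLL by at most $2n\varepsilon^{1/3}$, and*

$$E_\xi\,E\,\big\|P(\,\cdot\mid\tilde p)-\tilde p\big\|_1\le9n\,\varepsilon^{1/3}.$$

The inner expectation bounds $|E\langle v(\tilde p),e_Y-\tilde p\rangle|$ for every measurable $v$ with values in $[-1,1]^n$. It therefore bounds the classwise, top-$r$ and within-top-$r$ errors, in both their binned and Kolmogorov–Smirnov forms.

## 4 Finding a Calibrated Network by Gradient Descent

Theorem 1 leads to the following post-hoc procedure. We write $\hat J$ for the objective on the calibration set.

1. Compute the logits of $f$ on a calibration set drawn independently of $f$.
2. Append $D=\lceil\Gamma\rceil$ softmax layers with $\theta=0$.
3. Run gradient descent on $\hat J$, updating all $g$-layers together.
4. Stop as soon as $\|\nabla\hat J\|\le\varepsilon/(2\Gamma)$.

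**Initialization.** The transparent start places the trajectory in the sublevel set where Theorem 1 applies. It also keeps the NLL on the calibration set from rising above that of the base network.

**Step size.** Under the decrease condition of Corollary 3, the steps taken before stopping sum to at most $2T$. A constant step $\exp(-(nH/\varepsilon)^{Cn})$ always meets that condition (Appendix B.3). The number of iterations is polynomial whenever a line search accepts steps of inverse polynomial size. We do not prove that it always does.

**Overfitting.** The guarantee transfers to unseen data.

**Theorem 6.** *Let $0<\alpha<1$, and let the calibration set consist of at least $(nH/\varepsilon)^{Cn^2}\log(2/\alpha)$ independent samples. With probability at least $1-\alpha$, every $\theta$ with*

$$\hat J(\theta)\le\hat J(0)\le H,\qquad\|\nabla\hat J(\theta)\|\le\varepsilon/(2\Gamma)$$

*satisfies $\mathrm{CE}(g_\theta)\le\varepsilon$ and $L(g_\theta)\le L(\mathrm{id})+\varepsilon$ on the true distribution.*

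Both conditions on $\theta$ can be checked during training.

## 5 Related Work

Transparent $g$-layers are due to Rahimi et al. (2020). The closest theory is that of Błasiok et al. (2023b). For binary labels, they show that smooth calibration is equivalent to near-optimality against Lipschitz post-processing, and that global minimizers of suitable regularized objectives are calibrated. They point out that their condition differs from a vanishing gradient. Błasiok et al. (2024) prove multicalibration of near-optimal networks for most sizes, and note that their results do not apply to specific optimizers. Futami and Nitanda (2025) bound the smooth calibration error of binary boosting and two-layer networks through functional gradients, under margin assumptions. To our knowledge, Theorem 1 is the first distribution-free calibration guarantee derived from stationarity of a jointly trained deep network.

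Purpose-built methods already have distribution-free guarantees. They include binning (Gupta, Podkopaev and Ramdas 2020), isotonic regression (Rossellini et al. 2026) and boosting, which adds one correction at a time and freezes it (Hébert-Johnson et al. 2018; Gopalan, Hu and Rothblum 2024). Their running-time bounds are better than ours; our subject is what backpropagation achieves by itself. Gupta, Podkopaev and Ramdas also rule out distribution-free guarantees on exact conditional probabilities for injective binary recalibration maps. This is why Proposition 5 involves rounding.

The conservation law has classical roots. Geodesics of diffeomorphisms have constant speed (Miller, Trouvé and Younes 2006), and Owhadi (2023) showed that minimizers of regularized residual networks with kernel layers nearly conserve energy. We take this idea from them. What we add is a version for approximate stationary points, uniform over the data at polynomial depth, and its consequence for calibration. Barboni, Peyré and Vialard (2022) study training to interpolation for residual layers that, like ours, are linear in their weights. Our kernel is a variant of the one used by Shalev-Shwartz, Shamir and Sridharan (2011). The proofs also use Feynman's parametrization of products and the Gumbel-max representation of the softmax.

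## 6 Conclusion

Deep transparent layers with weight decay are approximately calibrated whenever descent makes their gradient small. This holds after post-hoc training and for all but a bounded part of end-to-end gradient flow, and it does not require finding the best classifier. It remains open whether polynomially many gradient steps always suffice, and whether the hidden units of each layer can be trained as well.

---

# Appendix

## A Proofs of the gradient bounds

### A.1 Tame dictionaries

For random vectors $a,h\in\mathbb R^n$ with $a$ integrable, define a vector $G(a,h)$ in the weight space by

$$\langle G(a,h),\phi\rangle=E\langle a,u_\phi(h)\rangle .$$

The quantity we shall bound is $Q(\theta)=G(e_Y-p,\ g_\theta(Z))$.

**Definition 7.** Let $K\ge1$ and $\delta>0$. A dictionary is *$(K,\delta)$-tame* if the following holds whenever $E\|a\|_1\le1$ and $\|\phi\|=\|\psi\|=1$. With $G=G(a,h)$, the function

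$$\Psi(t)=E\big\langle a,\ u_\psi(h+t\,u_\phi(h))\big\rangle$$

satisfies, for $|t|\le1/K$,

$$|\Psi'(0)|\le K(\|G\|+\delta),\qquad|\Psi(t)-\Psi(0)-t\Psi'(0)|\le K^2t^2(\|G\|+\delta).$$

By Taylor's theorem, any dictionary with second derivatives bounded by $\kappa^2\|\phi\|$ is $(\kappa/\delta,\delta)$-tame for $\delta\le1$. We shall need an exponentially small $\delta$, so this would give exponential depth. For our two dictionaries $K$ is only polylogarithmic in $1/\delta$. We verify that through the following criterion.

**Lemma 8.** *Let $r\le1\le A$. Suppose every such $\Psi$ extends holomorphically to $|t|<r$, with $|\Psi(t)|\le A(\|G\|+\delta)$ there. Then the dictionary is $(2A/r,\delta)$-tame.*

*Proof.* By Cauchy's estimate, the $k$-th Taylor coefficient has modulus at most $Ar^{-k}(\|G\|+\delta)$. For $|t|\le r/2$, the terms with $k\ge2$ sum to at most $2Ar^{-2}t^2(\|G\|+\delta)$. ∎

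### A.2 Conservation across layers

**Proposition 9.** *Let $0<\gamma\le1$, $\lambda=\gamma^2/(2H)$ and $\rho=2H/\gamma$. Suppose the dictionary is $(K,\delta)$-tame with $\delta\le\frac12\gamma e^{-\kappa\rho}$, and $D\ge25K^2\rho^2$. If $J(\theta)\le H$, then*

$$\|Q(\theta)\|\le5\gamma+19K\rho\,\|\nabla J(\theta)\| .$$

*Proof.* Since $L\ge0$, we have $\|\theta\|\le\rho$. Note also that $\lambda\rho=\gamma$. Put

$$\zeta=\|\nabla J(\theta)\|,\qquad u_l=D^{-1/2}u_{\theta_l},\qquad t_l=KD^{-1/2}\|\theta_l\| .$$

Then $\sum_lt_l^2\le1/25$, and in particular $t_l\le1/5$.

*Backpropagation.* With $u_l'$ the Jacobian of $u_l$, define

$$a_D=e_Y-q(h_D),\qquad a_l=(I+u_l'(h_l))^\top a_{l+1}.$$

By (2) and $\sum_lD^{-1/2}\|\theta_l\|\le\rho$, we have $\|a_l\|_1\le2e^{\kappa\rho}$. Put

$$Q_l=G(a_l,h_l),\qquad G_l=G(a_{l+1},h_l),\qquad\mu_l=\|G_l\|+\gamma,$$

so that $Q_D=Q(\theta)$. The chain rule gives

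$$E_l:=\sqrt D\,\nabla_{\theta_l}J=\lambda\sqrt D\,\theta_l-G_l,\qquad\sum_l\|E_l\|^2=D\zeta^2. \tag{3}$$

*One layer.* For every $\phi$,

$$\begin{aligned}\langle Q_l-G_l,\phi\rangle&=E\big\langle a_{l+1},\ u_l'(h_l)\,u_\phi(h_l)\big\rangle,\\ \langle Q_{l+1}-G_l,\phi\rangle&=E\big\langle a_{l+1},\ u_\phi(h_l+u_l(h_l))-u_\phi(h_l)\big\rangle .\end{aligned}\tag{4}$$

Apply tameness to the pair $(a_{l+1}/(2e^{\kappa\rho}),\,h_l)$ and rescale. As $2e^{\kappa\rho}\delta\le\gamma$, we obtain

$$\|Q_l-G_l\|\le t_l\mu_l,\qquad\|Q_{l+1}-G_l\|\le(t_l+t_l^2)\mu_l\le2t_l\mu_l. \tag{5}$$

If $\phi$ is a multiple of $\theta_l$, then $u_l'u_\phi=u_\phi'u_l$. The first-order terms then cancel when we subtract the two lines of (4), and tameness gives

$$|\langle Q_{l+1}-Q_l,\phi\rangle|\le t_l^2\mu_l\|\phi\| .$$

By (3), $G_l+E_l$ is such a multiple. Together with (5), this gives

$$\langle Q_{l+1}-Q_l,G_l\rangle\le t_l^2\mu_l(\mu_l+\|E_l\|)+3t_l\mu_l\|E_l\|\le t_l^2\mu_l^2+4t_l\mu_l\|E_l\| .$$

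Let $\sigma_l=(\|Q_l\|^2+\gamma^2)^{1/2}$. Then

$$\begin{aligned}\sigma_{l+1}^2-\sigma_l^2&=2\langle Q_{l+1}-Q_l,G_l\rangle+\|Q_{l+1}-G_l\|^2-\|Q_l-G_l\|^2\\&\le6t_l^2\mu_l^2+8t_l\mu_l\|E_l\| .\end{aligned}$$

By (5), $(1-t_l)\mu_l\le\|Q_l\|+\gamma\le\sqrt2\,\sigma_l$, so $\mu_l\le2\sigma_l$. Since $2\sigma_l(\sigma_{l+1}-\sigma_l)\le\sigma_{l+1}^2-\sigma_l^2$, we conclude that

$$\sigma_{l+1}\le(1+12t_l^2)\,\sigma_l+8t_l\|E_l\| . \tag{6}$$

*All layers.* We have $\prod_l(1+12t_l^2)\le e^{12/25}<2$. By Cauchy–Schwarz, $\sum_lt_l\|E_l\|\le K\rho\zeta$. Iterating (6) gives

$$\sigma_D\le2\sigma_l+16K\rho\zeta\qquad\text{for every }l .$$

By (3), the root mean square of the numbers $\|G_l\|$ is at most $\lambda\|\theta\|+\zeta\le\gamma+\zeta$. Choose $l$ with $\|G_l\|\le\gamma+\zeta$. For this layer, (5) gives $\sigma_l\le(1+t_l)\mu_l\le\frac65(2\gamma+\zeta)$. The claim follows because $\|Q_D\|\le\sigma_D$ and $K\rho\ge1$. ∎

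### A.3 Products of softmax units

Call $s_{i,b}(h)=q_i(\kappa h+b)$ a *unit*, where $b$ now ranges over the whole cube $[0,B]^n$. For a signed measure $\nu$ on $\mathbb R^n$, let $S_k(\nu)$ be the supremum of $|\int F\,d\nu|$ over products $F$ of $k$ units. Let $S_{\mathcal B}(\nu)$ be the maximum over single units with $b\in\mathcal B$.

We use Markov's polynomial inequality: on an interval of length one, a polynomial $P$ of degree at most $N$ satisfies $\max|P'|\le2N^2\max|P|$.

**Lemma 10.** *Let $N\ge1$ be an integer, and put $\delta=2^{-N}$, $m=16nN^2$ and $R=73BN^2$. If $\nu$ has total variation at most one, then for all $k\ge1$,*

$$S_k(\nu)\le2R^k\,(S_{\mathcal B}(\nu)+\delta).$$

*Proof.* *Derivatives.* Put $F_i(b)=\int s_{i,b}\,d\nu$ and vary one coordinate $b_j$. For $x,x'\ge0$ and $|y|\le\pi/2$ we have $|x+x'e^{\mathrm iy}|\ge\max(x,x')$. Hence $F_i$ is holomorphic in $b_j$, and bounded by one, on the strip $|\operatorname{Im}b_j|\le\pi/2$.

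Take an interval of length one in $[0,B]$ that contains $b_j$. Let $P$ be the Taylor polynomial of degree $N-1$ at its midpoint. On the interval, the $k$-th Taylor term has modulus at most $\pi^{-k}$, and its derivative at most $2k\pi^{-k}\le2\cdot2^{-k}$. Thus $|F_i-P|\le2\delta$ and $|\partial_jF_i-P'|\le4\delta$. Markov's inequality gives

$$|\partial_jF_i(b)|\le2N^2(S_1+2\delta)+4\delta\le8N^2(S_1+\delta). \tag{7}$$

Every point of the cube is within $1/m$ of a grid point in each coordinate. So (7) gives $S_1\le S_{\mathcal B}+\frac12(S_1+\delta)$, that is,

$$S_1+\delta\le2(S_{\mathcal B}+\delta). \tag{8}$$

*Two units with the same bias.* We have $s_{i,b}s_{j,b}=\mathbf 1_{i=j}\,s_{i,b}-\partial_{b_j}s_{i,b}$. By (7),

$$\Big|\int s_{i,b}s_{j,b}\,d\nu\Big|\le9N^2(S_1+\delta).$$

*Two units with different biases.* Put $c=e^b$, $c'=e^{b'}$ and $c(t)=tc+(1-t)c'$, coordinatewise. Then $b(t)=\log c(t)$ lies in the cube for $t\in[0,1]$. Apply the identity $1/(xx')=\int_0^1(tx+(1-t)x')^{-2}dt$ to the two softmax denominators. This gives

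$$s_{i,b}\,s_{j,b'}=\int_0^1\frac{c_i\,c'_j}{c_i(t)\,c_j(t)}\ s_{i,b(t)}\,s_{j,b(t)}\,dt .$$

Here $c_i/c_i(t)\le\min(1/t,e^B)$ and $c'_j/c_j(t)\le\min(1/(1-t),e^B)$. The fraction therefore integrates to at most $4(1+B)\le8B$. Hence

$$S_2\le72BN^2(S_1+\delta). \tag{9}$$

*More units.* Multiplying $\nu$ by a product of $k-1$ units does not increase its total variation. Applying (9) to the resulting measure gives $S_{k+1}+\delta\le R(S_k+\delta)$. Induction and (8) finish the proof. ∎

**Lemma 11.** *With the parameters of Lemma 10, softmax layers are $(K,2^{-N})$-tame for $K=64n^2\kappa R^3\sqrt{nW}$.*

*Proof.* Consider series $\sum_Fc_FF$ with complex coefficients, where each $F$ is a product of $k(F)\ge0$ units. Give such a series the *weight* $\sum_F|c_F|R^{k(F)}$. Weight is subadditive and submultiplicative, and it bounds the supremum norm.

Let $\phi$ and $\psi$ have norm one, and write $u=u_\phi$. Each coordinate $u_j$ has weight at most $R$. For a fixed bias $b$,

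$$s_{i,b}(h+tu(h))=s_{i,b}\,e^{\kappa tu_i}\Big(1+\sum_js_{j,b}\,(e^{\kappa tu_j}-1)\Big)^{-1}, \tag{10}$$

where the right side is evaluated at $h$.

Let $t$ be complex with $|t|<r=1/(4n\kappa R^2)$. Then $e^{\kappa tu_j}-1$ has weight at most $1/(2nR)$, so the sum over $j$ has weight at most $1/2$. Expanding the inverse as a geometric series expresses (10) as a series of weight at most $4R$ with no empty product. The convergence is uniform in $h$ and $t$. The same holds for every coordinate of $u_\psi(h+tu(h))$, so $\Psi$ is holomorphic on the disc.

For each class $y$, define $\nu_y$ by $\int F\,d\nu_y=E[a_yF(h)]$. Its total variation is at most one, and $S_{\mathcal B}(\nu_y)\le\sqrt{nW}\,\|G\|$. Applying Lemma 10 term by term and summing over $y$ gives

$$|\Psi(t)|\le8nR\sqrt{nW}\,(\|G\|+\delta).$$

Now apply Lemma 8. ∎

### A.4 Approximation of tests

It is important that the constant in the next lemma does not depend on the grid spacing $1/m$.

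**Lemma 12.** *For softmax layers with $B=1+\lceil\kappa\log\kappa\rceil$ and any $m$,*

$$\mathrm{CE}(g_\theta)\le\frac{10n}\kappa+\Lambda\,\|Q(\theta)\|,\qquad\Lambda=n^{3/2}(2B)^n .$$

*Proof.* Fix a test $v$. Since $\|e_Y-p\|_1\le2$, it suffices to find $\phi$ with $\|\phi\|\le\Lambda$ and $\|u_\phi(h)-v(q(h))\|_\infty\le5n/\kappa$ for all $h$.

Let $o$ be uniform on $\{0,\frac1m,\dots,1-\frac1m\}^n$. Independently, let $\xi$ have independent standard Gumbel coordinates. Define

$$U=\kappa h+o+\xi,\qquad I=\arg\max_iU_i,\qquad V_j=\min(\lfloor U_I-U_j\rfloor,\ B-1),$$

and put $\bar v(h)=E\,v(q(-V/\kappa))$.

We first bound the error. By (1) and $E|\xi_j|\le2$, replacing $h$ by $U/\kappa$ changes the softmax by at most $(1+2n)/\kappa$ in expected $\ell_1$ norm. Next subtract the largest logit and raise all logits to at least $-(B-1)/\kappa$. This adds at most $n/\kappa$ to a denominator that is at least one, so it changes the softmax by at most $2n/\kappa$. Rounding contributes at most $1/\kappa$. Hence $\|\bar v(h)-v(q(h))\|_\infty\le5n/\kappa$.

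It remains to write $\bar v$ as a layer. For $t\in\{0,\dots,B-1\}^n$ with $t_i=0$, the Gumbel-max identity gives

$$P(I=i,\ V\ge t\mid o)=P(U_i\ge U_j+t_j\text{ for all }j\mid o)=s_{i,o+t}(h).$$

By inclusion–exclusion,

$$P(I=i,\ V=t\mid o)=\sum_S(-1)^{|S|}s_{i,\,o+t+\mathbf 1_S}(h),$$

where $S$ ranges over the subsets of $\{j\ne i:t_j<B-1\}$. Each $b\in\mathcal B$ determines its fractional part $o$. So every coordinate of $\bar v$ is a combination of grid units with coefficients of modulus at most $2^n/m^n$. Thus $\bar v=u_\phi$, where $\phi$ has $n^2W$ entries of modulus at most $\sqrt{nW}\,2^n/m^n$. This gives $\|\phi\|\le\Lambda$. ∎

### A.5 Proof of Theorem 1

Choose the parameters in the following order.

1. Put $\kappa=40n/\varepsilon$, and take $B$ and $\Lambda$ from Lemma 12.
2. Put $\gamma=\varepsilon/(24\Lambda)$, and take $\lambda$ and $\rho$ from Proposition 9.
3. Put $N=\lceil\log_2(2e^{\kappa\rho}/\gamma)\rceil$, and take $m$, $R$ and $K$ from Lemmas 10 and 11.
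4. Put $\Gamma=\max(25K^2\rho^2,\ 19\Lambda K\rho)$.

Then $\Lambda,\rho,1/\lambda,N,m,R\le(nH/\varepsilon)^{Cn}$, and hence $W,K,\Gamma\le(nH/\varepsilon)^{Cn^2}$. Proposition 9 and Lemma 12 give

$$\mathrm{CE}(g_\theta)\le\frac\varepsilon4+5\Lambda\gamma+19\Lambda K\rho\,\|\nabla J\|\le\frac\varepsilon2+\Gamma\|\nabla J\|.\qquad∎$$

### A.6 Kernel layers

**Lemma 13.** *For every $n$ and every integer $N\ge1$, kernel layers are $(CN^2,(3/4)^N)$-tame.*

*Proof.* Write $p=q(h)$. For a series $F=\sum_kF_k\,p^{\otimes k}$ with complex matrix coefficients, put

$$|F|=\sum_k2^k\|F_k\|,\qquad|F|_{\rm op}=\sum_k2^k\|F_k\|_{\rm op}\le|F| .$$

In particular $|p|_{\rm op}=2$. Let $\odot$ denote the entrywise product, and let $M$ be a constant matrix. The corresponding matrix inequalities, applied to each coefficient, give

$$|F\otimes F'|_{\rm op}\le|F|_{\rm op}|F'|_{\rm op},\qquad|MF|\le\|M\|\,|F|_{\rm op},$$

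$$|F\odot F'|\le|F|_{\rm op}|F'|,\qquad|F^\top F'|\le|F|_{\rm op}|F'| .$$

A series $F$ with values in $\mathbb C^n$ is a kernel layer with complex weights of norm at most $2|F|$. Therefore

$$|E\,a^\top F|\le2|F|\,\|G\| . \tag{11}$$

Let $\phi$ and $\psi$ have norm one, and let $\tilde u_\phi$ and $\tilde u_\psi$ keep the terms with $k<N$. Then $|\tilde u_\phi|\le\sqrt N$. For complex $t$ with $|t|<r=N^{-3/2}/20$, the entrywise series $F=e^{t\tilde u_\phi}-\mathbf 1$ has $|F|\le1/(10N)$. Hence

$$P:=q(h+t\tilde u_\phi)=\frac{p+p\odot F}{1+p^\top F}\qquad\text{satisfies}\qquad|P|_{\rm op}\le2(1+1/N).$$

It follows that

$$\big|\tilde u_\psi(h+t\tilde u_\phi)\big|\le\sum_{k<N}2^{-k-1}\|\psi_k\|\,|P|_{\rm op}^k\le\frac e2\sqrt N . \tag{12}$$

We now restore the omitted terms. For complex $y$ with $\|y\|_\infty\le1/20$, we have $\|q(h+y)\|_1\le3/2$. On this set $u_\psi(h+y)$ is holomorphic in $y$ and Lipschitz with an absolute constant, in the $\ell_\infty$ norms. It differs from $\tilde u_\psi(h+y)$ by at most $2(3/4)^N$. Also $\|u_\phi(h)-\tilde u_\phi(h)\|_\infty\le2^{-N}$. So the two truncations change $\Psi(t)$ by at most $C(3/4)^N$.

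With (11) and (12), this gives $|\Psi(t)|\le C\sqrt N\,(\|G\|+(3/4)^N)$. Apply Lemma 8. ∎

*Proof of Theorem 2.* For kernel layers, $\|Q(\theta)\|=\mathrm{KCE}(g_\theta)$. Apply Proposition 9 with $\gamma=\varepsilon/10$, so that $\rho=20H/\varepsilon$. Its condition on $\delta$ holds for some $N\le CH/\varepsilon$. Then $K\rho\le C(H/\varepsilon)^3$. ∎

## B Proofs of the remaining statements

### B.1 Continuous methods

*Proof of Proposition 4.* Let $p_s$ and $p'_s$ be the predictions at $z_0$ and $z_s$. They coincide at $s=0$. At $s=1$ the identity already predicts the true conditional probabilities. Since the NLL does not increase, $p_1=\pi$ and $p'_1=\pi'$, and these are at $\ell_1$ distance one.

By continuity, $\|p_s-p'_s\|_1=1/2$ for some $s$. By the triangle inequality, one of the two predictions is then at distance at least $1/4$ from its label distribution. Say $\|\pi-p_s\|_1\ge1/4$; the other case is the same. The test

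$$v(p)=\operatorname{sign}(\pi-p_s)\,\big(\tfrac12-\|p-p_s\|_1\big)_+$$

vanishes at $p'_s$ and has value at least $\frac12\cdot\frac12\cdot\frac14$. ∎

### B.2 Rounding

*Proof of Proposition 5.* We have $p_i\le w\lceil p_i/w+\xi_i\rceil\le p_i+2w$, so $\tilde p_i\ge p_i/(1+2nw)$. This gives the NLL bound, and also $\|\tilde p-p\|_1\le4nw$.

The rounded prediction is constant on each cell $A$ of the shifted grid. Put $r_A=E[(e_Y-p)\mathbf 1_{p\in A}]$. Then

$$E\|P(\cdot\mid\tilde p)-\tilde p\|_1\le4nw+\sum_A\|r_A\|_1 .$$

Let $d(p)$ be the $\ell_\infty$ distance from $p$ to the walls of the grid, and put $\tau=\varepsilon^{2/3}$. The map equal to $\operatorname{sign}(r_A)\min(\tau,d(p))$ on each cell $A$ is a test. Hence

$$\sum_A\|r_A\|_1\le\varepsilon/\tau+2P(d(p)<\tau).$$

Averaged over $\xi$, the last probability is at most $2n\tau/w$. The total is at most $(8n+1)\varepsilon^{1/3}$. ∎

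### B.3 Step size

Both dictionaries have second derivatives bounded by $C\kappa^2\|\phi\|$. Differentiate the layer recursion along a unit direction in $\theta$, at a point with $\|\theta\|\le\rho'$. The discrete Grönwall inequality gives

$$\|\dot h_l\|_\infty\le e^{\kappa\rho'},\qquad\|\ddot h_l\|_\infty\le e^{\kappa\rho'}\big(2\kappa e^{\kappa\rho'}+C\kappa^2\rho'e^{2\kappa\rho'}\big). \tag{13}$$

So the gradient and Hessian of $J$ have norm at most $e^{C\kappa\rho}$ on the ball of radius $\rho+1$. From a point with $J\le H$, a gradient step with $\eta\le e^{-C\kappa\rho}$ stays in this ball. By Taylor's theorem it decreases $J$ by at least $\frac12\eta\|\nabla J\|^2$. For softmax layers, $\kappa\rho\le(nH/\varepsilon)^{Cn}$.

### B.4 Generalization

*Proof of Theorem 6.* Every $\theta$ under consideration lies in the ball of radius $\rho$ in dimension $Dn^2W$. By (13), on this ball $g_\theta(z)$ is $e^{\kappa\rho}$-Lipschitz in $\theta$, uniformly in $z$. By (2), $\|g_\theta(z)-z\|_\infty\le\rho$. It follows that:

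- each of the $n^2W$ coordinates of $Q(\theta)$ is the mean of a function that is bounded by $2$ and $(2\kappa+1)e^{\kappa\rho}$-Lipschitz in $\theta$;
- the change in NLL caused by $g_\theta$ is the mean of a function that is bounded by $2\rho$ and $2e^{\kappa\rho}$-Lipschitz in $\theta$.

Put $\tau=\gamma/(n\sqrt W)$. Take a net of the ball fine enough that these functions change by at most $\tau/3$ on passing to the nearest net point. The logarithm of its size is at most $CDn^2W(\kappa\rho+\log(1/\tau))$, which is at most $(nH/\varepsilon)^{Cn^2}$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all these means are within $\tau$ of their empirical values, uniformly over the ball.

On this event $\|Q(\theta)-\hat Q(\theta)\|\le\gamma$, where $\hat Q$ is the empirical version of $Q$. Apply Proposition 9 to the empirical distribution and Lemma 12 to the true one:

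$$\mathrm{CE}(g_\theta)\le\frac\varepsilon4+6\Lambda\gamma+\Gamma\|\nabla\hat J(\theta)\|\le\varepsilon .$$

Finally, $\hat J(\theta)\le\hat J(0)$ makes the empirical change in NLL nonpositive. The true change is therefore at most $\tau\le\varepsilon$. ∎
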